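# Nonconvex optimization with convex constraints in $\mathcal O(\epsilon^{-3/2})$ convex subproblems, and the complexity of descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal O(\epsilon^{-3/2})$ evaluation bound of Cartis, Gould and Toint for convexly constrained problems requires the approximate solution of a nonconvex subproblem, a task now known to be CLS-hard. We show that one *convex* subproblem per iteration gives the same order for the same first-order criticality measure. The objective is assumed bounded below, with a bounded and Lipschitz continuous Hessian. The closed convex feasible set and the norm are arbitrary, and the bound is independent of the dimension. We also determine, up to absolute constants, the Euclidean worst-case complexity of deterministic methods that move only along feasible descent directions. If criticality is measured over a ball of radius $\theta$, it is of order $\epsilon^{-3/2}+(\epsilon\theta)^{-1}$. For the projected gradient, such methods can need of order $\epsilon^{-2}$ steps even when the objective is a known quadratic. Finally, the descent-path assumption in the original analysis is shown to conflict with its stopping rule on the unit disc.

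*Keywords*: nonlinear optimization; convex constraints; convex subproblems; linesearch methods; worst-case complexity.

## 1. Introduction

Cubic regularization finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations when the objective has a Lipschitz continuous Hessian (Nesterov & Polyak, 2006; Cartis *et al.*, 2011). This order is optimal (Carmon *et al.*, 2020), and each step is tractable because the unconstrained cubic model can be minimized efficiently. Cartis *et al.* (2012) obtained the same order under convex constraints, for the criticality measure $\chi$ of Conn *et al.* (1993). Their algorithm, COCARC-S, comes with two reservations. Its step must approximately solve a nonconvex constrained problem. The step must also be reachable along a uniformly bounded number of descent segments, an assumption that they left unverified.

Later analyses dispensed with the descent path but kept the nonconvex subproblem (Cartis *et al.*, 2019). Kontogiannis *et al.* (2026) showed that computing the steps of these methods is hard for the local-search class CLS, even on a box and with only two negative eigenvalues. They obtained polynomial-time steps, and second-order criticality, on polyhedra when there is at most one negative eigenvalue.

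Other approaches give up generality or use more subproblems. Interior-point methods need a barrier, and their guarantees involve scaled measures or the number of constraints (Ye, 1998; Haeser *et al.*, 2019; Dvurechensky & Staudigl, 2024). Xie & Wright (2021) treat simple bounds, but allow gradient components as negative as $-\epsilon^{3/4}$ near the bounds. For a measure stronger than $\chi$, Hamaguchi *et al.* (2026) combine $\mathcal O(\epsilon^{-3/2})$ evaluations with $\mathcal O(\epsilon^{-2})$ projections, and prove that deterministic methods need that many projections.

Our main result, Theorem 3.4, is that the nonconvex subproblem is unnecessary. For a bounded and Lipschitz continuous Hessian of any inertia, $\mathcal O(\epsilon^{-3/2})$ iterations yield $\chi\le\epsilon$, and each iteration solves one convex problem. For a polyhedron, this problem is a second-order cone program in the Euclidean norm and a convex quadratic program in the $\ell_1$ or $\ell_\infty$ norm. We know of no earlier method for general convex sets with a dimension-free $\mathcal O(\epsilon^{-3/2})$ bound on the number of convex subproblems.

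The idea is to overestimate the criticality measure instead of the objective, since this can be done by a convex function. If the minimum of that function is small, its minimizer is nearly critical. If not, the *dual* solution is a feasible direction along which the objective decreases by a multiple of $\epsilon^{3/2}$.

We then ask what descent directions can achieve. Without constraints, linesearch methods match cubic regularization (Royer & Wright, 2018). With constraints, we show that they do so exactly when criticality is measured over a radius of order at least $\sqrt\epsilon$ (Theorem 4.5). In particular, for the projected gradient, no method that decreases a convex model having the correct gradient at each step can improve on $\epsilon^{-2}$ in the worst case (Corollary 4.4).

Several ingredients have precedents. Marcotte & Dussault (1989) linearized a gap function to solve monotone variational inequalities. Regularized residual minimization appears in Nesterov (2007), and fast convergence under an error bound in Facchinei *et al.* (2014). Our dual direction is related to the minimum-norm subgradient of Goldstein (1977), and Cutkosky *et al.* (2023) used Hessian Lipschitz continuity to pass from averaged gradients to stationarity without constraints. Our lower bounds balance a concave quadratic against a curved boundary. Hamaguchi *et al.* (2026) use the same mechanism, but they count oracle calls, whereas our examples hide no information.

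Section 2 states the algorithm and Section 3 analyses it. Section 4 treats descent methods, and Section 5 concludes.

## 2. The algorithm

We consider the problem
$$\min_{x\in\mathcal F}f(x),$$
where $\mathcal F\subseteq\mathbb R^n$ is closed and convex. Unless stated otherwise, $\|\cdot\|$ is an arbitrary norm, $\|\cdot\|_*$ is its dual, and $\|B\|=\max_{\|s\|\le1}\|Bs\|_*$ for a matrix $B$. We write $H(x)=\nabla^2f(x)$. For $x\in\mathcal F$ and $\theta>0$, let
$$K(x,\theta)=\{d: x+d\in\mathcal F,\ \|d\|\le\theta\},$$
$$\chi(x,\theta)=\max_{d\in K(x,\theta)}\langle-\nabla f(x),d\rangle,\qquad \pi(x,\theta)=\frac{\chi(x,\theta)}{\theta}.$$
Convexity of $\mathcal F$ implies that $\pi(x,\theta)$ is nonincreasing in $\theta$. The measure used by Cartis *et al.* (2012) is $\chi(x)=\chi(x,1)$. It vanishes exactly at first-order critical points, equals $\|\nabla f(x)\|_*$ if $\mathcal F=\mathbb R^n$, and is the Frank–Wolfe gap if $\mathcal F$ has diameter at most one.

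At an iterate $x_k\in\mathcal F$, let $g_k=\nabla f(x_k)$ and let $B_k$ be a symmetric approximation of $H(x_k)$. If the gradient at $x_k+s$ is predicted by $g_k+B_ks$, with $\|s\|\le1$, then the predicted value of $\chi(x_k+s)$ is at most
$$\max_{d\in K(x_k,2)}\langle g_k+B_ks,\,s-d\rangle .$$
The only nonconvex term here is $\langle s,B_ks\rangle$. It is of order $\|s\|^2$, as is the error in the predicted gradient. We therefore replace it by a regularization term with weight $\sigma_k>0$, and define
$$\phi_k(s,d)=\langle g_k,s-d\rangle-\langle B_ks,d\rangle+\sigma_k\|s\|^2 \tag{2.1}$$
for $s\in K(x_k,1)$ and $d\in K(x_k,2)$. Whatever the spectrum of $B_k$, this function is convex in $s$ and affine in $d$. Set
$$U_k(s)=\max_{d\in K(x_k,2)}\phi_k(s,d),\qquad W_k(d)=\min_{s\in K(x_k,1)}\phi_k(s,d).$$
Both sets are convex and compact, so the minimax theorem (Rockafellar, 1970, Corollary 37.3.2) gives
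$$v_k\stackrel{\rm def}{=}\min_{s\in K(x_k,1)}U_k(s)=\max_{d\in K(x_k,2)}W_k(d). \tag{2.2}$$
This primal–dual pair is our subproblem.

---

**Algorithm 2.1. Adaptive regularization with convex subproblems.**

**Step 0. Initialization.** Choose $x_0\in\mathcal F$, $\sigma_0>0$, $\epsilon\in(0,1]$, $\eta\in(0,\frac12]$ and $0<\gamma_0\le1<\gamma_1\le\gamma_2$. Set $\omega_0=\chi(x_0)$ and $k=0$.

**Step 1. Convex subproblem.** If $\omega_k\le\epsilon$, return $x_k$. Otherwise find $s_k\in K(x_k,1)$, $d_k\in K(x_k,2)$ and numbers $u_k\ge U_k(s_k)$ and $w_k\le W_k(d_k)$ such that
$$u_k\le\max[2w_k,\epsilon/2]. \tag{2.3}$$
If $u_k\le\omega_k/2$, go to Step 2. Otherwise go to Step 3.

**Step 2. Primal iteration.** Set $p_k=s_k$. The iteration is successful if
$$\chi(x_k+p_k)\le u_k\quad\text{and}\quad f(x_k+p_k)\le f(x_k)+u_k .$$
Go to Step 4.

**Step 3. Dual iteration.** Set $t_k=\min[1,\sqrt{w_k/(10\sigma_k)}]$ and $p_k=t_kd_k$. The iteration is successful if
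$$f(x_k+p_k)\le f(x_k)-\eta\,t_kw_k .$$

**Step 4. Updates.** If the iteration is successful, set $x_{k+1}=x_k+p_k$ and choose $\sigma_{k+1}\in[\gamma_0\sigma_k,\sigma_k]$. Otherwise set $x_{k+1}=x_k$ and choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\gamma_2\sigma_k]$. Set $\omega_{k+1}=\chi(x_{k+1})$ after a successful primal iteration, and $\omega_{k+1}=\omega_k$ in all other cases. Increase $k$ by one and go to Step 1.

---

All trial points are feasible, and the returned point satisfies $\chi(x_k)=\omega_k\le\epsilon$. Each iteration evaluates $f$ and its derivatives at no more than one new point. The measure $\chi$ is computed only at $x_0$ and in Step 2.

Condition (2.3) holds for any primal–dual pair with $u_k-w_k\le\epsilon/4$, so exact solutions are not needed. If $\mathcal F=\{x:Ax\le b\}$, the primal problem in (2.2) is
$$\begin{aligned}\min_{s,\lambda,y}\quad&\langle g_k,s\rangle+\sigma_k\|s\|^2+\langle b-Ax_k,\lambda\rangle+2\|y\|_*\\ \text{subject to}\quad& y=g_k+B_ks+A^T\lambda,\quad\lambda\ge0,\quad s\in K(x_k,1).\end{aligned}\tag{2.4}$$
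Attaching a multiplier $d$ to the equation and minimizing over $y$ and $\lambda$ gives the constraint $d\in K(x_k,2)$ and the function (2.1). Thus $d_k$ is that multiplier.

Problem (2.4) is a second-order cone program for the Euclidean norm and a convex quadratic program for the $\ell_1$ and $\ell_\infty$ norms. Its numbers of variables and constraints are linear in $n$ and the number of rows of $A$. Polynomial-time interior-point methods therefore apply (Nesterov & Nemirovskii, 1994).

## 3. Worst-case complexity and local convergence

We use the following assumptions.

**AS1.** The set $\mathcal F$ is closed, convex and nonempty. The function $f$ is twice continuously differentiable on an open set containing $\mathcal F$, and $f\ge f_{\rm low}$ on $\mathcal F$.

**AS2.** $\|H(x)-H(y)\|\le L_H\|x-y\|$ for all $x,y\in\mathcal F$.

**AS3.** For all $k$, $\|B_k\|\le\kappa_B$ and $\|[B_k-H(x_k)]p_k\|_*\le\kappa_{BH}\|p_k\|^2$.

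AS3 holds with $\kappa_{BH}=0$ if exact Hessians are used and these are bounded. Neither $\mathcal F$ nor the iterates need be bounded, and Algorithm 2.1 does not use the constants in AS1–AS3.

Let $\kappa_E=\frac12L_H+\kappa_{BH}$. Taylor's theorem gives
$$\|\nabla f(x_k+p_k)-g_k-B_kp_k\|_*\le\kappa_E\|p_k\|^2, \tag{3.1}$$
$$f(x_k+p_k)\le f(x_k)+\langle g_k,p_k\rangle+\tfrac12\langle p_k,B_kp_k\rangle+\tfrac12\kappa_E\|p_k\|^3. \tag{3.2}$$

### 3.1 The primal and dual steps

We first show that the convex function $U_k$ overestimates the criticality measure when $\sigma_k$ is large enough.

**Lemma 3.1.** Suppose that AS1–AS3 hold and that iteration $k$ is primal. Then both $\chi(x_k+s_k)$ and $f(x_k+s_k)-f(x_k)$ are at most
$$u_k+(\kappa_B+\kappa_E-\sigma_k)\|s_k\|^2 .$$

*Proof.* We drop the index $k$. Let $e\in K(x+s,1)$. Then $d=s+e$ belongs to $K(x,2)$, and (3.1) gives
$$\begin{aligned}\langle-\nabla f(x+s),e\rangle&\le\langle g+Bs,s-d\rangle+\kappa_E\|s\|^2\\&=\phi(s,d)+\langle s,Bs\rangle+(\kappa_E-\sigma)\|s\|^2 .\end{aligned}$$
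Since $\phi(s,d)\le u$, maximizing over $e$ proves the first bound.

For the second, note that $\langle g,s\rangle+\sigma\|s\|^2=\phi(s,0)\le u$. Substitute this in (3.2) and use $\|s\|\le1$. ∎

The dual solution is tested against every feasible step, including its own multiples. This controls the curvature along it.

**Lemma 3.2.** Suppose that AS1–AS3 hold and that iteration $k$ is dual. Then $w_k>\omega_k/4$, $\langle g_k,d_k\rangle\le-w_k$, and
$$f(x_k+t_kd_k)\le f(x_k)-w_kt_k+(\sigma_k+4\kappa_E)t_k^3 .$$

*Proof.* We again drop $k$. We have $u>\omega/2>\epsilon/2$, so (2.3) gives $w\ge u/2>\omega/4$. Also $w\le\phi(0,d)=-\langle g,d\rangle$.

Because $t\le1$ and $\|d\|\le2$, the step $s=\frac12td$ belongs to $K(x,1)$ and satisfies $\|s\|\le t$. Hence
$$w\le\phi(s,d)\le-\langle g,d\rangle+\tfrac12t\langle g,d\rangle-\tfrac12t\langle d,Bd\rangle+\sigma t^2 .$$
The second term on the right is negative, and therefore
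$$\langle g,d\rangle+\tfrac12t\langle d,Bd\rangle\le-w+\sigma t^2 .$$
Multiply by $t$ and apply (3.2), with $\|td\|^3\le8t^3$. ∎

**Lemma 3.3.** Suppose that AS1–AS3 hold. Then iteration $k$ is successful whenever $\sigma_k\ge\kappa_B+\kappa_E$. Consequently
$$\sigma_k\le\sigma_{\max}\stackrel{\rm def}{=}\max[\sigma_0,\gamma_2(\kappa_B+\kappa_E)]\quad\text{for all }k.$$

*Proof.* For a primal iteration, success follows from Lemma 3.1. For a dual iteration,
$$(\sigma_k+4\kappa_E)t_k^2\le5\sigma_kt_k^2\le\tfrac12w_k,$$
so Lemma 3.2 gives a decrease of at least $\frac12t_kw_k\ge\eta t_kw_k$. The parameter $\sigma_k$ increases only on unsuccessful iterations, and then by a factor of at most $\gamma_2$. ∎

### 3.2 An $\mathcal O(\epsilon^{-3/2})$ bound on evaluations and convex subproblems

**Theorem 3.4.** Suppose that AS1–AS3 hold and that $\chi(x_0)>\epsilon$. Then Algorithm 2.1 returns a point $x\in\mathcal F$ with $\chi(x)\le\epsilon$ after at most
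$$N_{\mathcal S}=\frac{4\sqrt{1+40\sigma_{\max}}}{\eta}\,\big[f(x_0)-f_{\rm low}+\chi(x_0)\big]\,\epsilon^{-3/2}+\left\lceil\log_2\frac{\chi(x_0)}{\epsilon}\right\rceil$$
successful iterations. The total number of iterations, and hence of subproblems (2.2), is at most
$$\left(1+\frac{\log(1/\gamma_0)}{\log\gamma_1}\right)N_{\mathcal S}+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_1}. \tag{3.3}$$

*Proof.* Consider any finite initial sequence of iterations. Each of them starts with $\omega_k>\epsilon$.

A successful primal iteration gives $\omega_{k+1}\le u_k\le\omega_k/2$, and no other iteration changes $\omega_k$. There are thus at most $\lceil\log_2(\chi(x_0)/\epsilon)\rceil$ successful primal iterations. Together they increase $f$ by at most
$$\chi(x_0)\left(\tfrac12+\tfrac14+\cdots\right)=\chi(x_0).$$

On a dual iteration, Lemma 3.2 gives $w_k>\epsilon/4$. By Lemma 3.3 and $\epsilon\le1$,
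$$t_k\ge\min\left[1,\sqrt{\frac{\epsilon}{40\sigma_{\max}}}\right]\ge\sqrt{\frac{\epsilon}{1+40\sigma_{\max}}}.$$
Each successful dual iteration therefore decreases $f$ by at least $\eta\epsilon^{3/2}/(4\sqrt{1+40\sigma_{\max}})$. The sum of these decreases cannot exceed $f(x_0)-f_{\rm low}+\chi(x_0)$. This proves the bound $N_{\mathcal S}$.

After $i$ successful and $j$ unsuccessful iterations, Step 4 and Lemma 3.3 give $\sigma_0\gamma_0^{\,i}\gamma_1^{\,j}\le\sigma_{\max}$. Taking logarithms yields (3.3). As this holds for every initial sequence, the algorithm terminates. ∎

The bound depends on $n$, on $\mathcal F$ and on the norm only through the displayed quantities. Like the bound of Cartis *et al.* (2012), it involves a bound on the Hessians. It does not conflict with the hardness result of Kontogiannis *et al.* (2026), because no critical point of a cubic model is ever computed.

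The order of the evaluation count is optimal. Carmon *et al.* (2020, Theorem 1 and its extension to deterministic algorithms) prove the following, for an absolute constant $c_0>0$ and the Euclidean norm. Given $\Delta,L_H,\epsilon>0$ and a deterministic algorithm with access to all derivatives, there is an unconstrained problem satisfying AS1, AS2 and $f(x_0)-f_{\rm low}\le\Delta$ on which reaching $\|\nabla f\|\le\epsilon$ takes at least
$$c_0\,\Delta\,L_H^{1/2}\,\epsilon^{-3/2} \tag{3.4}$$
evaluations. The Hessians of their functions are uniformly bounded for $\epsilon\le1$ and fixed $L_H$.

### 3.3 Quadratic convergence under an error bound

The primal step behaves like a Newton step under the following condition.

**AS4.** $B_k=H(x_k)$ for all $k$. There are constants $\bar\chi,\kappa_{\rm eb}>0$ such that every $x\in\mathcal F$ with $\chi(x)\le\bar\chi$ lies within distance $\kappa_{\rm eb}\chi(x)$ of a first-order critical point.

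AS4 allows indefinite Hessians and nonisolated critical points. It is a real restriction: it fails for $f(x)=x^2$ on $[0,\infty)$.

**Theorem 3.5.** Suppose that AS1–AS4 hold. Then there are constants $\bar\omega,\kappa_q>0$, independent of $\epsilon$, such that every iteration with $\omega_k\le\bar\omega$ is primal and, if successful, gives
$$\chi(x_{k+1})\le\max[\kappa_q\chi(x_k)^2,\epsilon/2].$$
The total number of iterations is $\mathcal O(1+\log_2\log_2(2/\epsilon))$.

*Proof.* Define
$$\kappa_q=1+(3L_H+2\kappa_B+2\sigma_{\max})\kappa_{\rm eb}^2,\qquad \bar\omega=\min[\bar\chi,\,1/\kappa_{\rm eb},\,1/(2\kappa_q)].$$
Suppose that $\epsilon<\chi(x_k)=\omega_k\le\bar\omega$. Let $x_k+s$ be a critical point with $\|s\|\le\kappa_{\rm eb}\omega_k\le1$. For $d\in K(x_k,2)$, we have $\langle\nabla f(x_k+s),s-d\rangle\le0$ and $\|s-d\|\le3$. Hence
$$\begin{aligned}\phi_k(s,d)&=\langle g_k+B_ks,s-d\rangle-\langle s,B_ks\rangle+\sigma_k\|s\|^2\\&\le(\tfrac32L_H+\kappa_B+\sigma_{\max})\|s\|^2 .\end{aligned}$$
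Thus $w_k\le v_k\le\frac12\kappa_q\omega_k^2$, and (2.3) gives
$$u_k\le\max[\kappa_q\omega_k^2,\epsilon/2]\le\omega_k/2 .$$
The iteration is primal, and it preserves the equality $\chi(x_k)=\omega_k$ whether or not it succeeds. That equality holds at the first index with $\omega_k\le\bar\omega$, so the first claim follows by induction.

From that index on, $\kappa_q\omega_k\le\frac12$ is at least squared by each successful iteration that does not lead to termination. There are therefore at most $1+\log_2\log_2(2/\epsilon)$ such iterations. The earlier successful iterations are counted by the proof of Theorem 3.4 with $\bar\omega$ in place of $\epsilon$. Unsuccessful iterations are bounded as in (3.3). ∎

## 4. The complexity of descent methods

A *descent path* with $N$ steps is a sequence $z_0=x_0,z_1,\dots,z_N$ in $\mathcal F$ such that
$$\langle\nabla f(z_j),z_{j+1}-z_j\rangle\le0\quad\text{for } 0\le j<N.$$
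No condition is placed on the step lengths or on the values of $f$.

A *descent method* is a deterministic algorithm that knows $\mathcal F$ and evaluates $f$, and any of its derivatives, at a sequence of feasible points starting from $x_0$. Each new point is obtained from an earlier one by a step of the above kind, and one of these points is returned. The returned point is then the end of a descent path with fewer steps than there were evaluations.

If $m$ is convex, $\nabla m(z)=\nabla f(z)$ and $m(z')\le m(z)$, then $\langle\nabla f(z),z'-z\rangle\le0$. The class thus contains projected gradient methods, Frank–Wolfe methods and Newton-type methods with convex models, with any linesearch along the resulting directions. Algorithm 2.1 leaves the class only through its primal steps.

We study the cost of reaching $\pi(x,\theta)\le\epsilon$. The requirement becomes stronger as $\theta$ decreases, and $\theta=1$ gives $\chi(x)\le\epsilon$.

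### 4.1 One segment per iteration suffices

The next lemma rests on an observation about the method of Frank & Wolfe (1956). When run with short steps from the origin, its iterates stay in a shrunken copy of the feasible set. This leaves room to extrapolate along a direction of nonpositive curvature.

**Lemma 4.1.** Let $K$ be a compact convex set containing $0$, and let $q(s)=\langle g,s\rangle+\frac12\langle s,Bs\rangle$ with $B$ symmetric. Let $\delta>0$, and let $C\ge2\delta$ satisfy $\langle d-s,B(d-s)\rangle\le C$ for all $s,d\in K$. Then at most $\lceil C/(2\delta)\rceil$ linear minimizations over $K$ produce $\tau\in[0,1]$ and $s$ such that
$$s\in\tau K,\qquad\langle g,s\rangle\le-\delta\tau,\qquad q(s)\le-\delta\tau, \tag{4.1}$$
and either $\tau\ge\frac12$ or
$$\max_{d\in K}\langle g+Bs,s-d\rangle\le2\delta. \tag{4.2}$$

*Proof.* Let $\alpha=2\delta/C$ and $(s_0,\tau_0)=(0,0)$. Suppose that $(s_j,\tau_j)$ satisfies (4.1) and that $\tau_j<\frac12$. Let $d_j$ minimize $\langle g+Bs_j,d\rangle$ over $K$. If (4.2) holds at $s_j$, we stop. Otherwise define, for $a\in[0,\alpha]$,
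$$s(a)=(1-a)s_j+ad_j,\qquad\tau(a)=(1-a)\tau_j+a .$$
Convexity gives $s(a)\in\tau(a)K$, and
$$q(s(a))\le q(s_j)-2\delta a+\tfrac12Ca^2\le-\delta\tau_j-\delta a\le-\delta\tau(a).$$

Consider the affine function $\psi(a)=\langle g,s(a)\rangle+\delta\tau(a)$, for which $\psi(0)\le0$. If $\psi(\alpha)\le0$, the pair $(s_{j+1},\tau_{j+1})=(s(\alpha),\tau(\alpha))$ satisfies (4.1), and we stop if $\tau_{j+1}\ge\frac12$. We always have $\psi(\alpha)\le0$ for $j=0$, because $\langle g,d_0\rangle<-2\delta$.

If instead $\psi(\alpha)>0$, then $j\ge1$ and $\psi(a)=0$ for some $a\in[0,\alpha)$, where $\tau(a)\ge\tau_j>0$. At this point
$$\tfrac12\langle s(a),Bs(a)\rangle=q(s(a))+\delta\tau(a)\le0 .$$
Hence $s=s(a)/\tau(a)\in K$ satisfies $q(s)\le\langle g,s\rangle=-\delta$, and we stop with $\tau=1$.

Finally, $1-\tau_j=(1-\alpha)^j<\frac12$ once $j\ge1/\alpha$, which bounds the number of minimizations. ∎

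**Theorem 4.2.** Suppose that AS1 and AS2 hold, with $L_H$ known and $f(x_0)-f_{\rm low}\le\Delta$, and let $\epsilon,\theta>0$. Then a descent method using exact Hessians, on which $f$ never increases, finds $x\in\mathcal F$ with $\pi(x,\theta)\le\epsilon$ in at most
$$1+12\Delta\max\left[\frac1{\epsilon\theta},\,\frac{4L_H^{1/2}}{\epsilon^{3/2}}\right]$$
steps.

*Proof.* Let $r=\min[\theta,\sqrt{\epsilon/(16L_H)}]$ and $\delta=\epsilon r/4$. At $x_k$, apply Lemma 4.1 with $K=K(x_k,2r)$, $g=g_k$, $B=H(x_k)$ and any $C\ge\max[2\delta,16r^2\|B\|]$. Set $x_{k+1}=x_k+s$, and terminate if $\tau<\frac12$.

By (4.1), this is a descent step with $\|s\|\le2r\tau$. Since $L_Hr^2\le\epsilon/16$,
$$f(x_{k+1})-f(x_k)\le-\delta\tau+\tfrac16L_H(2r\tau)^3\le-\tfrac16\tau\epsilon r .$$
Every step but the last thus decreases $f$ by at least $\epsilon r/12$, which gives the bound.

On the last step $\|s\|\le r$, so $s+e\in K$ for every $e\in K(x_{k+1},r)$. By (4.2) and Taylor's theorem,
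$$\chi(x_{k+1},r)\le2\delta+\tfrac12L_Hr^3\le\epsilon r .$$
Therefore $\pi(x_{k+1},\theta)\le\pi(x_{k+1},r)\le\epsilon$. ∎

This bound does not involve the size of the Hessian. The price is $\mathcal O(1+r\|H(x_k)\|/\epsilon)$ linear minimizations per step, in place of the single subproblem of Algorithm 2.1.

### 4.2 Lower bounds

For the rest of Section 4 the norm is Euclidean, and $[x]_i$ is the $i$th coordinate of $x$. All our examples use the objective
$$f(x)=-\tfrac12\mu\|x\|^2-a[x]_1,\qquad\mu,a>0, \tag{4.3}$$
for which $L_H=0$. We record two properties.

First, along a descent path,
$$f(z_{j+1})\le f(z_j)-\tfrac12\mu\|z_{j+1}-z_j\|^2 .$$
The path therefore stays in $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$. If $f(x_0)-f_{\rm low}\le\Delta$ and the path has total length $\Lambda$, the Cauchy–Schwarz inequality gives
$$\sum_j\|z_{j+1}-z_j\|^2\le\frac{2\Delta}{\mu}\qquad\text{and}\qquad N\ge\frac{\mu\Lambda^2}{2\Delta}. \tag{4.4}$$

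Second, suppose that $\|y\|=\|x\|$ and that $[y]_1=[x]_1\cos h+|[x]_2|\sin h$. This holds when the first two coordinates are rotated through the angle $h$ in the appropriate sense. Then $\langle x,y-x\rangle=-\frac12\|y-x\|^2$, and so
$$\langle-\nabla f(x),y-x\rangle\ge a\left(|[x]_2|\sin h-\tfrac12|[x]_1|h^2\right)-\tfrac12\mu\|y-x\|^2 . \tag{4.5}$$

**Theorem 4.3.**

(i) Let $\epsilon,\theta,\Delta>0$ satisfy $\epsilon\theta\le\Delta/64$. There is a problem (4.3) on a disc in $\mathbb R^2$, with $\mu=4\epsilon/\theta$ and $f(x_0)-f_{\rm low}=\Delta$, such that every descent path ending with $\pi(z_N,\theta)\le\epsilon$ has
$$N\ge\frac{\Delta}{128\,\epsilon\theta}.$$

(ii) Let $m\ge16$ be an integer and let $\theta=1/(1000m)$. There is a problem (4.3), with $\mu=1$ and $a=1/200$, on a compact convex subset of the unit ball of $\mathbb R^{2m+2}$, such that every descent path ending with $\pi(z_N,\theta)<\theta/2$ has $N\ge m^2/16$.

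*Proof.* (i) Let $a=8\epsilon$, let $\mathcal F$ be the disc of radius $R=\Delta/a$ centred at the origin, and let $x_0=(0,R)$. The minimizer is $(R,0)$, so the initial gap is $aR=\Delta$. The hypothesis says that $\theta\le R/8$.

Let $x\in\mathcal L$ satisfy $[x]_1\le R/2$. Then
$$0\le R^2-\|x\|^2\le\frac{2a}{\mu}[x]_1=4\theta[x]_1\le\tfrac14R^2,$$
so $[x]_1\ge0$ and $[x]_2^2\ge R^2/2$. Rotate $x$ through $h=\theta/R\le\frac18$ to obtain $y\in\mathcal F$ with $\|y-x\|\le\theta$. The bracket in (4.5) is at least $\theta/2$, whence
$$\chi(x,\theta)\ge4\epsilon\theta-2\epsilon\theta>\epsilon\theta .$$
It follows that $[z_N]_1>R/2$. Thus $\Lambda\ge R/2$, and (4.4) gives $N\ge\mu R^2/(8\Delta)=\Delta/(128\epsilon\theta)$.

(ii) Identify $\mathbb R^{2m+2}$ with $\mathbb C^{m+1}$, so that $[x]_1+\mathrm i[x]_2$ is the first complex coordinate. Define the curve of unit vectors
$$\gamma(t)=\left(\frac{e^{\mathrm it}}{\sqrt2},\ \frac{e^{\mathrm it}}{\sqrt{2m}},\ \frac{e^{2\mathrm it}}{\sqrt{2m}},\ \dots,\ \frac{e^{m\mathrm it}}{\sqrt{2m}}\right).$$
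Let $\mathcal F$ be its convex hull and let $x_0=\gamma(\pi/2)$. We may take $\Delta=a$. By (4.4), every step has length at most $\frac1{10}$, and $N\ge100\Lambda^2$.

Every $x\in\mathcal F$ has $\langle x,\gamma(t)\rangle\ge\|x\|^2$ for some $t$. If $x\in\mathcal L$, this gives
$$\|x-\gamma(t)\|^2\le1-\|x\|^2\le2a=\tfrac1{100}.$$
We call any $t$ with $\|x-\gamma(t)\|\le\frac1{10}$ a position of $x$.

If $t$ and $t'$ are at circular distance $h\in[2\pi/m,\pi]$, then $\sum_{j=1}^m\cos jh\le1/\sin(h/2)\le m/2$. Hence $\langle\gamma(t),\gamma(t')\rangle\le\frac34$ and $\|\gamma(t)-\gamma(t')\|\ge1/\sqrt2>\frac7{10}$. Two points of $\mathcal L$ at distance at most $\frac12$ therefore have positions less than $2\pi/m$ apart.

The linear isometry that maps $\gamma(t)$ to $\gamma(t\pm h)$, by multiplying each coordinate by a phase, preserves $\mathcal F$. It moves each point of $\mathcal F$ by at most $mh$. Take $h=\theta/m$. If $|[x]_2|\ge\frac3{10}$, the bracket in (4.5) is at least $h/5$, and so
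$$\chi(x,\theta)\ge\tfrac15ah-\tfrac12\theta^2=\tfrac12\theta^2 .$$
Thus $|[z_N]_2|<\frac3{10}$. A position $t$ of $z_N$ then has $|\sin t|<\frac25\sqrt2<1/\sqrt2$, so it is more than $\pi/4$ away from the position $\pi/2$ of $x_0$.

Split the path into consecutive blocks of length at most $\frac12$, all but the last having length at least $\frac25$. There are at most $1+\frac52\Lambda$ blocks. There must also be more than $(\pi/4)/(2\pi/m)=m/8$ of them. Hence $\Lambda\ge m/40$ and $N\ge m^2/16$. ∎

Part (i) is two-dimensional. In part (ii), the feasible set, the gradient and the Hessian are all bounded by absolute constants. Neither part restricts the information or the computation used to choose the path.

Let $P_{\mathcal F}$ be the orthogonal projector onto $\mathcal F$, and let $G(x)=\|x-P_{\mathcal F}[x-\nabla f(x)]\|$.

**Corollary 4.4.** On the problem of Theorem 4.3(ii), every descent path ending with $G(z_N)<1/(4000m)$ has $N\ge m^2/16-1$. Descent methods thus need $\Omega(\epsilon^{-2})$ evaluations to reach $G\le\epsilon$ in the worst case, even for known quadratic objectives with uniformly bounded data.

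*Proof.* Let $z=z_N$ and $z^+=P_{\mathcal F}[z-\nabla f(z)]$. The optimality condition for the projection is
$$\langle-\nabla f(z),y-z^+\rangle\le\langle z^+-z,y-z^+\rangle\quad\text{for all }y\in\mathcal F .$$
Taking $y=z$ shows that $z^+$ extends the descent path by one step. Since $\nabla f$ is 1-Lipschitz, the same condition gives $\pi(z^+,\theta)\le2G(z)<\theta/2$. Now apply Theorem 4.3(ii). ∎

We can now state the exact order of complexity.

**Theorem 4.5.** Let $\Delta,L_H,\epsilon,\theta>0$ be given, and suppose that
$$N_*=\Delta\max\left[\frac{L_H^{1/2}}{\epsilon^{3/2}},\ \frac1{\epsilon\theta}\right]\ge64 .$$
Consider all problems, in all dimensions, that satisfy AS1 and AS2 in the Euclidean norm and have $f(x_0)-f_{\rm low}\le\Delta$. The least number of evaluations with which a descent method can guarantee $\pi(x,\theta)\le\epsilon$ on these problems lies between $cN_*$ and $49N_*$, where $c>0$ is an absolute constant.

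*Proof.* The method of Theorem 4.2 uses at most $2+48N_*\le49N_*$ evaluations. If the second term attains the maximum, the lower bound is Theorem 4.3(i). Otherwise it is (3.4), because $\pi(x,\theta)=\|\nabla f(x)\|$ when $\mathcal F=\mathbb R^n$. ∎

The term $1/(\epsilon\theta)$ is caused by the restriction to descent directions. To see this, let $s$ be a feasible minimizer of the cubic model
$$\langle g_k,s\rangle+\tfrac12\langle s,H(x_k)s\rangle+\tfrac13L_H\|s\|^3 .$$
The usual estimates give
$$f(x_k+s)\le f(x_k)-\tfrac16L_H\|s\|^3\qquad\text{and}\qquad\pi(x_k+s,\theta)\le\tfrac32L_H\|s\|^2$$
for every $\theta$. Cubic regularization thus needs $\mathcal O(1+\Delta L_H^{1/2}\epsilon^{-3/2})$ evaluations at every radius. When $\theta$ is much smaller than $\sqrt{\epsilon/L_H}$, no descent method matches this, and steps that start uphill are indispensable.

### 4.3 The descent-path assumption of COCARC-S

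COCARC-S uses the model
$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle+\tfrac13\sigma_k\|s\|^3 .$$
Assumptions AS7 and AS8 of Cartis *et al.* (2012) imply the following two conditions, in which $\chi_k^m$ is the measure $\chi$ for $m_k$.

(a) $\chi_k^m(x_k+s_k)\le\|s_k\|\,\chi(x_k)$.

(b) The point $x_k+s_k$ is reached from $x_k$ by a descent path for $m_k$ with at most $\bar\ell$ steps, whose successive model values are nonincreasing.

**Theorem 4.6.** Fix $\bar\ell\ge1$ and $\sigma_0>0$. Let $\mathcal F$ be the unit disc, let $f$ be given by (4.3) with $\mu=1$, and let $x_0=(0,1)$ and $B_0=H(x_0)$. For all sufficiently small $a>0$, no step $s_0$ satisfies both (a) and (b).

*Proof.* Here $m_0(x)=f(x)+\frac13\sigma_0\|x-x_0\|^3$, and $f(x_0)-f(x)\le a\|x-x_0\|$ on $\mathcal F$. Every vertex of a path satisfying (b) therefore lies in the ball $\|x-x_0\|^2\le3a/\sigma_0$.

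On this ball the Hessian of the cubic term has norm at most $2\sqrt{3a\sigma_0}$, which is at most $\frac12$ for small $a$. Hence $\nabla^2m_0\preceq-\frac12I$ there. The argument leading to (4.4) gives
$$\frac{\|s_0\|^2}{4\bar\ell}\le m_0(x_0)-m_0(x_0+s_0)\le a\|s_0\|,$$
so $\|s_0\|\le4\bar\ell a$. Since $\chi(x_0)\le\sqrt{1+a^2}-1\le a^2/2$, condition (a) requires
$$\chi_0^m(x_0+s_0)\le2\bar\ell a^3 .$$

Now apply (4.5) at $x=x_0+s_0$ with $h=a$, so that $\|y-x\|\le a$. We have $[x]_2=1-\mathcal O(a)$, and the gradient of the cubic term has norm $\sigma_0\|s_0\|^2=\mathcal O(a^2)$. Therefore
$$\chi_0^m(x_0+s_0)\ge\tfrac12a^2-\mathcal O(a^3),$$
with constants depending only on $\bar\ell$ and $\sigma_0$. The two bounds are incompatible for small $a$. ∎

Thus no value of $\bar\ell$ works for all problems, even in two variables with bounded data. Theorem 4.2 shows that a single descent segment per iteration does give the order $\epsilon^{-3/2}$ for $\chi$, once the rule (a) is replaced by the alternative in Lemma 4.1.

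## 5. Conclusions and perspectives

For objectives with bounded and Lipschitz continuous Hessians, the optimal order of evaluation complexity under convex constraints can be attained with one convex subproblem per iteration. The primal solution of that subproblem gives a nearly critical point, or its dual solution gives a sufficient decrease. For descent methods, the complexity depends on the radius over which criticality is measured, and they match cubic regularization precisely down to radii of order $\sqrt\epsilon$.

These results concern first-order criticality only, and the guarantee for Algorithm 2.1 is in terms of $\chi$, not the projected gradient. We count evaluations and convex subproblems, not bit operations, and we report no numerical experiments. It remains open whether the dependence on $\kappa_B$ can be removed while solving a single convex subproblem of this size per iteration. Our lower bounds also rely on curved boundaries, and we do not know whether they hold for simple bounds.
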